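\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\kb}{\bar\kappa}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title{Dimension-free proximity for integer quadratic bilevel programs\\ on smoothed grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

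\begin{abstract}
We consider bilevel programs in which the follower minimizes a strictly convex quadratic function over a grid, with no other constraints, and the leader's objective depends on the follower through a linear term $d^\top y$.
A leader who ignores the follower's integrality can lose an amount that grows polynomially with the follower's dimension, even when the condition number $\kappa$ of the quadratic is bounded.
We show that the dimension disappears if the grid is shifted uniformly at random and each of its unit step sizes is, with probability $\varepsilon$, redrawn uniformly from $(0,1]$.
For every quadratic, the difference between the exact grid minimizer and the continuous minimizer is then subgaussian in every direction, with parameter $O(\kappa^{3/2}\varepsilon^{-1/2})$.
It follows that a leader with $N$ feasible decisions loses $O(\kappa^{3/2}\varepsilon^{-1/2}\norm{d}_2\sqrt{\log N})$ in expectation, however many variables the follower has.
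If the leader has $n_x$ binary variables whose costs also receive independent noise of density $O(1/\norm{d}_2)$, then for fixed $\kappa$ and $\varepsilon$ an exact optimum is found, with probability $0.99$, by $\exp(O(n_x^{2/3}))$ calls to single-level solvers.
If only the shift is random, we obtain a bound that grows as the sixth root of the follower's dimension.
\end{abstract}

\section{Introduction}
In a bilevel program, a \emph{leader} commits to a decision and a \emph{follower} then solves an optimization problem that depends on it.
When the follower's variables are integers, the leader's problem is typically $\Sigma_2^p$-hard.
One therefore does not expect to solve it with polynomially many calls to an integer programming solver.

A common remedy is to choose the leader's decision as if the follower's variables were continuous, and to compute the follower's integer response afterwards.
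\citet{SV} call this the \emph{relaxed foresight} algorithm.
They analyse it through \emph{proximity}, the distance between the follower's integer and continuous minimizers.
Their follower minimizes a strictly convex quadratic over $\Z^n$, and their additive guarantee is proportional to the flatness constant of $\R^n$, which is at least $n$.
In their experiments, however, the algorithm is exactly optimal on $77\%$ of the instances.

No worst-case proximity theorem can remove the dimension from this guarantee.
The rounding errors of the follower's $n$ variables can line up, and then the leader loses order $\sqrt n$ even if the quadratic is well conditioned (Example~\ref{ex:worst}).
The question is whether the errors still line up once the instance is perturbed.
For a separable quadratic, a random shift of the grid makes them independent, so they cancel.
For a general quadratic they are determined jointly, as the solution of an $NP$-hard closest vector problem, and a change in one entry of the data can alter all of them.

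We prove that the errors cancel nonetheless, on what we call an \emph{$\varepsilon$-smoothed grid}.
The standard example is a uniformly shifted grid in which each step size equals $1$, except that with probability $\varepsilon$ it is redrawn uniformly from $(0,1]$.
The objectives of both players and the leader's feasible set are chosen adversarially, before the grid is drawn.
Throughout, the follower has no constraints besides the grid, $\kappa$ is the condition number of its quadratic, and it enters the leader's objective through a term $d^\top y$.
Our contributions are the following.

First, we prove a dimension-free proximity theorem (Theorem~\ref{thm:main}).
On an $\varepsilon$-smoothed grid, the difference between the two minimizers is subgaussian with parameter $28\kappa^{3/2}\varepsilon^{-1/2}$ in every unit direction.
No sparsity, sign pattern or separability is assumed.
In particular, the expected $\ell_\infty$ proximity is $O(\sqrt{\log n})$ for fixed $\kappa$ and $\varepsilon$, against order $\sqrt n$ in the worst case.
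The proof is a packing argument, in which each candidate minimizer stretches the grid about itself in proportion to its own gradient.

Next, we derive guarantees for the bilevel program that do not involve $n$ (Theorem~\ref{thm:apx}).
Up to a factor $O(\kappa^{3/2}\varepsilon^{-1/2}\norm{d}_2)$, the expected loss of relaxed foresight is at most $\sqrt{\log N}$, where $N$ is the number of decisions available to the leader.
A second bound depends instead on the rank and the range of the leader's influence on the follower.
The leader's decision is computed without seeing the grid, and it is compared with the optimal decision for the grid that is actually drawn.

We then turn to exact solutions (Theorem~\ref{thm:exact}).
Suppose the leader has $n_x$ binary variables whose costs receive independent noise of density $O(1/\norm{d}_2)$.
For fixed $\kappa$, $\varepsilon$ and failure probability, an optimal decision lies among the $\exp(O(n_x^{2/3}))$ best decisions of the relaxed problem.
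The number of solver calls is thus subexponential in the leader's dimension and independent of the follower's.

Finally, we examine the limits of these results.
With a uniform shift and no perturbation of the step sizes, we prove a bound that grows as $n^{1/6}$ (Theorem~\ref{thm:unit}); we do not know whether a dimension-free bound holds there.
We also show that the factor $\sqrt{\log N}$ is necessary, and that the best exponent of $\kappa$ in the proximity theorem lies between $1$ and $3/2$ (Proposition~\ref{prop:tight}).

\section{Literature Review}
Integer bilevel programs are $\Sigma_2^p$-hard already for knapsack variants \citep{CCLW14}.
The linear case is polynomially solvable when the total number of variables is fixed \citep{KQR,SC}, but remains $\Sigma_2^p$-complete when only the leader's dimension is fixed \citep{SC}.
Relaxing the follower is used as a heuristic by \citet{CCLW16} and \citet{FMS}.
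The closest work to ours is \citet{SV}, whose model and algorithm we adopt.
They prove that the model is $\Sigma_2^p$-hard, and they bound the loss of the algorithm by $\frac12\norm{d}_2\sqrt\kappa$ times the flatness constant, using a proximity theorem of \citet{San}.

Worst-case proximity bounds are due to \citet{CGST} and \citet{EW} for linear objectives, and to \citet{GS} and \citet{HS} for separable convex objectives.
For linear objectives, \citet{OPW} show that proximity is much smaller for most right-hand sides.
Smoothed analysis was introduced by \citet{ST} and developed for binary programs with costs of bounded density by \citet{BV}.
\citet{DDM} and \citet{BDHT} bound the time needed to solve random integer programs by counting the solutions that lie within the integrality gap.
Theorem~\ref{thm:exact} follows that plan.

The error on a uniformly shifted lattice is uniformly distributed over a Voronoi cell.
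This is the basic fact of dithered quantization \citep{ZF}, where random step sizes have also been used to shape the error of a scalar quantizer \citep{HL}.
There are several ways to \emph{construct} a random rounding with subgaussian error, such as the Gram--Schmidt walk \citep{BDGL} and the lattice distributions of \citet{LRR}.
These do not apply here, because the follower picks the closest point and its choice is not ours to design.
We are not aware of an earlier dimension-free bound on the marginals of the closest-point error for general well-conditioned quadratics.

\section{Problem Formulation}
We write $a\circ b$ for the componentwise product of two vectors and $\norm{\cdot}$ for the Euclidean norm.
A \emph{grid} is a set $\Lambda=\theta+\delta\circ\Z^n$, with \emph{shift} $\theta\in\R^n$ and \emph{step sizes} $\delta\in(0,1]^n$.

\begin{definition}[Integer convex quadratic bilevel program on a grid]
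Let $X\subseteq\Z^{n_x}$ be finite and nonempty, with $N=|X|$.
Let $h:X\to\R$, let $d\ne0$, and let $Q$ be a symmetric positive definite $n\times n$ matrix.
The problem is
\begin{equation}\label{eq:icb}
\min_{x\in X}\ h(x)+d^\top y
\quad\text{s.t.}\quad
y\in\arg\min_{y\in\Lambda}\left\{\tfrac12y^\top Qy+(Cx+d_y)^\top y\right\}. \tag{ICB-Grid}
\end{equation}
Ties for the follower are broken either optimistically or pessimistically.
The optimal value is denoted by $f^\star$.
\end{definition}

For $\Lambda=\Z^n$ this is the problem of \citet{SV}.
For any other grid, the substitution $y=\theta+\delta\circ k$ with $k\in\Z^n$ gives a problem of their form again.
One may think of $\delta_i$ as the lot size in which the follower adjusts its $i$th variable.

Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $Q$, and put
\[
\kappa=\lambda_1/\lambda_n,\qquad \kb=\lambda_1\max_i\,(Q^{-1})_{ii},\qquad\text{so that }1\le\kb\le\kappa .
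\]

\begin{definition}[Follower relaxed version]
The follower relaxed version (FRV) of \eqref{eq:icb} replaces $\Lambda$ by $\R^n$.
The follower's response is then $\hat y(x)=-Q^{-1}(Cx+d_y)$, and the leader minimizes $\hat f(x)=h(x)+d^\top\hat y(x)$ over $X$.
\end{definition}

The FRV does not depend on the grid.
For a \emph{target} $u\in\R^n$, let
\[
F(u)=\min_{y\in\Lambda}\tfrac12(y-u)^\top Q(y-u).
\]
If $y$ attains this minimum, we call $v=y-u$ the \emph{error} at $u$.
Writing $v(x)$ for the error at $\hat y(x)$, the leader's true objective value at $x$ is $\hat f(x)+d^\top v(x)$.
The following example shows how large the second term can be.

\begin{example}\label{ex:worst}
Let $j\ge2$ be an integer, $m=9j^2$, $n=m+1$ and $\Lambda=\Z^n$. Take
\[
v^\top Qv=\sum_{i=1}^m v_i^2+\Big(v_n-\frac1{\sqrt m}\sum_{i=1}^m v_i\Big)^2 .
\]
The extreme eigenvalues are $(3\pm\sqrt5)/2$, so $\kappa<7$.
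Let $X=\{-1,0,1\}$ and $\hat y(x)=(x/3,\dots,x/3,0)$, and let the leader minimize $x+y_n$.
The follower's unique response is $(0,\dots,0,-jx)$, since this point minimizes all the squares at once.
The FRV selects $x=-1$, whose true value is $j-1$, whereas $x=1$ has value $1-j$.
Both the $\ell_\infty$ error and the leader's loss are of order $\sqrt n$, although $\norm d=1$.
\end{example}

\begin{definition}[Smoothed grid]\label{def:smooth}
Let $0<\varepsilon\le1$. A random grid is \emph{$\varepsilon$-smoothed} if
\begin{enumerate}
\item the step sizes $\delta_i\in(0,1]$ are independent, and $\Prob(\delta_i\in A)\ge\varepsilon\vol(A)$ for every Borel set $A\subseteq(0,1]$;
\item given $\delta$, the shift $\theta$ is uniform on $\prod_i[0,\delta_i)$.
\end{enumerate}
In the \emph{standard} $\varepsilon$-smoothed grid, $\delta_i=1$ with probability $1-\varepsilon$, and otherwise $\delta_i$ is uniform on $(0,1]$.
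\end{definition}

Shifting the grid by $\theta$ is equivalent to adding $Q\theta$ to $d_y$ and a constant to $h$.
The shift therefore models noise in the follower's linear term.
This noise is not small: it moves the continuous minimizer by up to one step in each coordinate.

A real random variable $W$ is \emph{$\sigma$-subgaussian} if $\E e^{tW}\le e^{t^2\sigma^2/2}$ for all $t\in\R$.
In that case $\E W=0$ and $\Prob(|W|>\sigma t)\le2e^{-t^2/2}$ for $t\ge0$.
The maximum of $N$ such variables, independent or not, has expectation at most $\sigma\sqrt{2\ln N}$.

\section{Follower on a smoothed grid}

\subsection{Proximity}
We begin with the main result.

\begin{theorem}[Dimension-free proximity]\label{thm:main}
Fix a positive definite $Q$ and a target $u$, and let $v$ be the error at $u$ on an $\varepsilon$-smoothed grid.
Then, for every $d\in\R^n$, the variable $d^\top v$ is $\sigma$-subgaussian with
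\begin{equation}\label{eq:sigma}
\sigma\ =\ 28\sqrt{\kb/\varepsilon}\;\lambda_1\norm{Q^{-1}d}\ \le\ 28\,\kappa^{3/2}\varepsilon^{-1/2}\norm d .
\end{equation}
In particular, $\E\norm v_\infty\le28\,\kappa^{3/2}\varepsilon^{-1/2}\sqrt{2\ln(2n)}$.
\end{theorem}

Scaling the follower's objective changes neither $v$ nor $\sigma$, so \emph{we assume $\lambda_1=1$ in all proofs}.

The idea is as follows.
We describe a grid together with its minimizer as a uniformly random point of a set $\cV$.
We then stretch the $i$th axis of the grid about the minimizer, by an amount proportional to $a_i(Qv)_i$, where $a$ is a fixed vector.
This multiplies volume locally by at least $e^{a^\top Qv}$.
Suppose two minimizers, coming from different grids, land on the same stretched grid.
Each of them beats the counterpart of the other in its own grid.
When we add these two inequalities, the first-order effects of the stretching cancel, except in a few coordinates, and a small contraction absorbs what is left.
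So no such collision occurs.
The map therefore cannot increase the total volume, and this bounds $\E e^{a^\top Qv}$.
The cancellation is a nonlinear analogue of the fact that adding a skew-symmetric map preserves monotonicity in the sense of \citet{Minty}.

We prepare the proof with three lemmata. The first is standard \citep{ZF}.
Let
\begin{equation}\label{eq:vor}
V(\delta)=\left\{v\in\R^n:\ 2e^\top Qv+e^\top Qe>0\ \text{ for all } e\in\delta\circ\Z^n,\ e\neq0\right\}
\end{equation}
be the open Voronoi cell of the lattice $\delta\circ\Z^n$.

\begin{lemma}\label{lem:dither}
Fix $\delta$ and let the shift be uniform.
The error at a fixed target is almost surely unique, and it is uniform on $V(\delta)$.
Moreover $\vol V(\delta)=\prod_i\delta_i$, and every error $v$ satisfies $|(Qv)_i|\le\delta_i/2$ for all $i$.
\end{lemma}
\begin{proof}
The translates of $V(\delta)$ by the lattice are disjoint and cover $\R^n$ up to a null set.
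The error is the representative in $V(\delta)$ of the uniformly distributed coset $\theta-u+\delta\circ\Z^n$.
For the last claim, compare $v$ with the two points obtained by adding $\pm\delta_i$ to $v_i$, and use $Q_{ii}\le\lambda_1=1$.
\end{proof}

The second lemma reduces the step sizes to a piecewise linear form.
Put $\gamma=4/\varepsilon\ge4$. For $c\in(0,1]$ and $r\in(0,1)$, define
\[
H_c(r)=\min\{c,\ \gamma(1-r)\},\qquad Z_c=\int_0^1H_c(r)\,dr=c-\frac{c^2}{2\gamma}\ \ge\ \frac78c .
\]
Let $r$ have density $H_c/Z_c$, and let $\pi_c$ be the law of $H_c(r)$.
The function $H_c$ has a single kink, at $1-c/\gamma$, and
\begin{equation}\label{eq:rlaw}
\frac{H_c(r)}{Z_c}\le\frac87,\qquad
p(c):=\Prob\big(r>1-c/\gamma\big)=\frac{c^2}{2\gamma Z_c}\le\frac4{7\gamma}\le\frac17 .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\pi$ be a probability measure on $(0,1]$ with $\pi(A)\ge\varepsilon\vol(A)$ for all Borel sets $A$.
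Then $\pi=\int\pi_c\,\nu(dc)$ for some probability measure $\nu$ on $(0,1]$.
\end{lemma}
\begin{proof}
The law $\pi_c$ has an atom of mass $1-p(c)$ at $c$, and density $\psi(c,t)=t/(\gamma Z_c)\le2\varepsilon/7$ at $t\in(0,c)$.
Set $\psi(c,t)=0$ for $t\ge c$.
Consider the operator $P\nu=\int\pi_c\,\nu(dc)$ on finite signed measures, with the total variation norm.
By \eqref{eq:rlaw}, $\norm{P-I}\le2/7$.
Hence $P$ is invertible, and $\nu=P^{-1}\pi$ has norm at most $7/5$.
The equation $P\nu=\pi$ reads
\[
(1-p(t))\,\nu(dt)=\pi(dt)-\Big(\int \psi(c,t)\,\nu(dc)\Big)dt .
\]
The integral in brackets is at most $2\varepsilon/5$, so $\nu\ge0$.
Since $P$ preserves total mass, $\nu$ is a probability measure.
\end{proof}

Now fix $c_1,\dots,c_n\in(0,1]$.
Write $H_i=H_{c_i}$, $Z_i=Z_{c_i}$, $\rho_i=1-c_i/\gamma$ and $H(r)=(H_i(r_i))_{i\le n}$, and let
\[
\cV=\left\{(r,v):\ r\in(0,1)^n,\ v\in V(H(r))\right\}.
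\]
By Lemma~\ref{lem:dither}, $\vol\cV=\prod_iZ_i$.
Fix also a vector $a\in\R^n$ such that
\begin{equation}\label{eq:small}
b_i:=\gamma|a_i|\le\frac1{6\kb}\qquad\text{for all }i .
\end{equation}
For $(r,v)\in\cV$, put $g=Qv$ and define $\Psi(r,v)=(\tilde r,\tilde v)$ by
\[
\tilde r_i=\frac{r_i}{1-a_ig_i},\qquad \tilde v=\big(I+Q^{-1}S(\tilde r)\big)^{-1}v ,
\]
where $S(\tilde r)$ is the diagonal matrix with entries
\[
s_i(\tilde r_i)=\begin{cases}
0&\text{if }\tilde r_i<\rho_i-|a_i|,\\
5b_i&\text{if }|\tilde r_i-\rho_i|\le|a_i|,\\
2b_i^2&\text{if }\tilde r_i>\rho_i+|a_i| .
\end{cases}
\]
The matrix $Q^{-1}S$ is similar to $Q^{-1/2}SQ^{-1/2}$, so its eigenvalues are nonnegative and $\tilde v$ is well defined.
Also $|a_ig_i|\le|a_i|H_i(r_i)/2\le b_i(1-r_i)/2<1-r_i$, so $\tilde r\in(0,1)^n$.

\begin{lemma}[Packing]\label{lem:pack}
Suppose $(\tilde r,\tilde v)$ and $(\tilde r,\tilde v')$ lie in $\Psi(\cV)$ and $\tilde v'-\tilde v\in H(\tilde r)\circ\Z^n$.
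Then $\tilde v=\tilde v'$.
Consequently $\vol\Psi(\cV)\le\vol\cV$.
\end{lemma}
\begin{proof}
Let the two points be $\Psi(r,v)$ and $\Psi(r',v')$.
Write $\delta=H(r)$, $\delta'=H(r')$, $\tilde\delta=H(\tilde r)$, $g=Qv$, $g'=Qv'$ and $s_i=s_i(\tilde r_i)$.
Define $\alpha$ and $\alpha'$ by
\[
\delta_i=(1+\alpha_i)\tilde\delta_i,\qquad \delta_i'=(1+\alpha_i')\tilde\delta_i .
\]

\paragraph{The size of the stretching.}
We have $\tilde r_i-r_i=\tilde r_ia_ig_i$ and $|g_i|\le\delta_i/2$.
Since $H_i$ is $\gamma$-Lipschitz, $|\delta_i-\tilde\delta_i|\le b_i\delta_i/2$, and in particular $\delta_i\le2\tilde\delta_i$.
Therefore
\begin{equation}\label{eq:sizes}
|\tilde r_i-r_i|\le|a_i|,\qquad|\alpha_i|\le b_i,\qquad|g_i|\le\tilde\delta_i .
\end{equation}
The same bounds hold for $r'$, $\alpha'$ and $g'$.

\paragraph{Comparing the two minimizers.}
Suppose that $z:=\tilde v'-\tilde v=\tilde\delta\circ k$ for some nonzero $k\in\Z^n$.
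Apply \eqref{eq:vor} to $v$ with $e=\delta\circ k=z+\alpha\circ z$, and to $v'$ with $e=-\delta'\circ k=-(z+\alpha'\circ z)$.
Adding the two inequalities and using $Q\preceq I$ gives
\begin{align*}
0\ <\ &-2z^\top(g'-g)+2z^\top Qz+2\sum_iz_i(g_i\alpha_i-g_i'\alpha_i')\\
&+2\sum_iz_i(Qz)_i(\alpha_i+\alpha_i')+\sum_i(\alpha_i^2+\alpha_i'^2)z_i^2 .
\end{align*}
Both points are contracted by the same matrix, so $v'-v=(I+Q^{-1}S)z$.
Hence $(Qz)_i=g_i'-g_i-s_iz_i$.
Substituting this in both places where $Qz$ occurs, we obtain $0<\sum_iT_i$, where
\[
T_i=-2s_i(1+\alpha_i+\alpha_i')z_i^2+2z_i(g_i'\alpha_i-g_i\alpha_i')+(\alpha_i^2+\alpha_i'^2)z_i^2 .
\]
By \eqref{eq:small} and \eqref{eq:sizes}, $1+\alpha_i+\alpha_i'\ge1/2$, and so
\begin{equation}\label{eq:Ti}
T_i\le(2b_i^2-s_i)z_i^2+2z_i(g_i'\alpha_i-g_i\alpha_i').
\end{equation}

\paragraph{Every $T_i$ is nonpositive.}
We follow the three cases in the definition of $s_i$.
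\begin{itemize}
\item If $\tilde r_i<\rho_i-|a_i|$, then $r_i$, $r_i'$ and $\tilde r_i$ all lie on the constant piece of $H_i$.
So $\alpha_i=\alpha_i'=s_i=0$, and $T_i=0$.
\item If $\tilde r_i>\rho_i+|a_i|$, they all lie on the sloping piece.
Then $\delta_i-\tilde\delta_i=\gamma(\tilde r_i-r_i)=\gamma\tilde r_ia_ig_i$.
Thus $\alpha_i=\mu g_i$ and $\alpha_i'=\mu g_i'$ with the same factor $\mu=\gamma\tilde r_ia_i/\tilde\delta_i$.
It follows that $g_i'\alpha_i-g_i\alpha_i'=0$, and \eqref{eq:Ti} gives $T_i\le0$.
\item If $|\tilde r_i-\rho_i|\le|a_i|$, we may assume $z_i\ne0$, so that $|z_i|\ge\tilde\delta_i$.
By \eqref{eq:sizes}, $|g_i'\alpha_i-g_i\alpha_i'|\le2b_i|z_i|$.
Then \eqref{eq:Ti} gives $T_i\le(2b_i^2-5b_i+4b_i)z_i^2\le0$.
\end{itemize}
This contradicts $\sum_iT_i>0$ and proves the first claim.

For the second claim, note that $\Psi$ is Borel and injective, since $(\tilde r,\tilde v)$ determines $v$ and then $r$. So $\Psi(\cV)$ is a Borel set.
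Its section at $\tilde r$ contains at most one point of each coset of $H(\tilde r)\circ\Z^n$, and hence has volume at most $\prod_iH_i(\tilde r_i)$.
Integrating over $\tilde r\in(0,1)^n$ gives $\vol\Psi(\cV)\le\prod_iZ_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $g=Qv$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{w^\top g}\le\exp\big(96\gamma\kb\norm w^2\big)\qquad\text{for all }w\in\R^n .
\end{equation}
Since $96\gamma=384/\varepsilon\le28^2/(2\varepsilon)$, the choice $w=tQ^{-1}d$ then gives \eqref{eq:sigma}.
The $\ell_\infty$ bound follows by taking the maximum over the $2n$ signed coordinates.

By Lemma~\ref{lem:mix}, the law of $\delta$ is a mixture of products $\pi_{c_1}\otimes\dots\otimes\pi_{c_n}$, so it suffices to treat one such product.
Thus let $\delta=H(r)$, where the $r_i$ are independent with densities $H_i/Z_i$.
By Lemma~\ref{lem:dither}, the pair $(r,v)$ is uniform on $\cV$.

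The map $\Psi$ first transforms $r$ linearly for fixed $v$, and then transforms $v$ linearly for fixed $\tilde r$.
Applying Fubini's theorem to each step, and then Lemma~\ref{lem:pack}, we get
\[
\E\left[\frac{\prod_i(1-a_ig_i)^{-1}}{\det\big(I+Q^{-1}S(\tilde r)\big)}\right]=\frac{\vol\Psi(\cV)}{\vol\cV}\le1 .
\]
The numerator is at least $e^{a^\top g}$.
The denominator is at most $\exp(\operatorname{tr}Q^{-1}S)\le\exp(\kb\sum_is_i(\tilde r_i))$.
By \eqref{eq:sizes},
\[
s_i(\tilde r_i)\ \le\ \bar s_i:=2b_i^2\,\mathbf 1[r_i>\rho_i]+5b_i\,\mathbf 1\big[|r_i-\rho_i|\le2|a_i|\big].
\]
Hence
\begin{equation}\label{eq:one}
\E\exp\Big(a^\top g-\kb\sum_i\bar s_i\Big)\le1 .
\end{equation}
The $\bar s_i$ are independent, and \eqref{eq:small} gives $\kb\bar s_i\le6\kb b_i\le1$.
By \eqref{eq:rlaw},
\[
\E\,\bar s_i\le2b_i^2\cdot\frac4{7\gamma}+5b_i\cdot\frac{32|a_i|}7=24\gamma a_i^2 .
\]
As $e^t\le1+2t$ on $[0,1]$, we obtain $\E\exp(\kb\sum_i\bar s_i)\le\exp(48\gamma\kb\norm a^2)$.
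The Cauchy--Schwarz inequality and \eqref{eq:one} now give
\[
\E\,e^{a^\top g/2}\le\exp\big(24\gamma\kb\norm a^2\big).
\]
With $a=2w$, this is \eqref{eq:mgf} for every $w$ with $\norm w_\infty\le1/(12\gamma\kb)$.

For a general $w$, each coordinate with $|w_i|>1/(12\gamma\kb)$ satisfies $|w_ig_i|\le|w_i|/2\le6\gamma\kb w_i^2$ deterministically.
We use this bound for those coordinates and the previous one for the rest.
This proves \eqref{eq:mgf}.
\end{proof}

\subsection{Approximation algorithms}
Algorithm~\ref{alg:rf} with $K=1$ is the relaxed foresight algorithm of \citet{SV}.
Larger values of $K$ are used in Section~\ref{sec:exact}.

\begin{algorithm}[h]
\caption{Relaxed foresight with $K$ candidates}\label{alg:rf}
\begin{algorithmic}[1]
\Require An instance of \eqref{eq:icb} and an integer $K\ge1$.
\Ensure A feasible pair $(x^\dagger,y^\dagger)$, with objective value $f^\dagger$.
\For{$k=1,\dots,\min\{K,N\}$}
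\State Let $x^k$ minimize $\hat f$ over $X\setminus\{x^1,\dots,x^{k-1}\}$, breaking ties independently of the grid.
\State Let $y^k$ be the follower's response to $x^k$ on $\Lambda$.
\EndFor
\State \Return the pair $(x^k,y^k)$ with the smallest value of $h(x^k)+d^\top y^k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Runtime analysis of Algorithm~\ref{alg:rf}.}
Suppose $h$ is linear and $X$ is the set of integer points of a polytope.
Then the FRV is an integer linear program.
For a binary leader, each earlier candidate is excluded by one more linear inequality.
Each response is found by an integer convex quadratic program, whose solution is almost surely unique.
The algorithm thus makes at most $2K$ calls to single-level solvers; for rational data, both subproblems can be solved with an $NP$ oracle.
As is usual in smoothed analysis, we treat the perturbed data as real numbers, and we count solver calls.

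\paragraph{Approximation guarantee.}
Neither of the following bounds depends on the follower's dimension, and the second does not depend on the leader's dimension either.

\begin{theorem}[Loss of relaxed foresight]\label{thm:apx}
Run Algorithm~\ref{alg:rf} with $K=1$ on an $\varepsilon$-smoothed grid.
Let $\sigma$ be as in \eqref{eq:sigma}, and let $0<\eta<1$.
\begin{enumerate}
\item[(a)] We have $\E[f^\dagger-f^\star]\le\sigma\sqrt{2\ln N}$, and with probability at least $1-\eta$,
\[
f^\dagger\le f^\star+2\sigma\sqrt{2\ln(2N/\eta)} .
\]
\item[(b)] Suppose $C$ has rank $q\ge1$ and the set $\{\hat y(x):x\in X\}$ has Euclidean diameter at most $R$.
Then, with probability at least $1-\eta$,
\[
f^\dagger\le f^\star+224\,\kappa^{3/2}\varepsilon^{-1/2}\norm d\sqrt{2q\ln(6R+12)+2\ln(8/\eta)} .
\]
\end{enumerate}
\end{theorem}

For a binary leader, part (a) bounds the expected loss by $O(\sigma\sqrt{n_x})$.
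Part (b) needs an extra step, because the error is a discontinuous function of the target.
We work with the continuous function $F$ instead.
If $v$ is an error at $u$, then using the same grid point for the target $u+\xi$ gives
\begin{equation}\label{eq:semi}
F(u+\xi)\le F(u)-\xi^\top Qv+\tfrac12\xi^\top Q\xi .
\end{equation}
Also, $F(u)-\frac12u^\top Qu$ is a minimum of affine functions, so it is concave and $F$ is locally Lipschitz.

\begin{lemma}\label{lem:incr}
Let $\lambda_1=1$ and $\tau=28\sqrt{\kappa/\varepsilon}$.
For fixed $u$ and $\xi$, the increment $F(u+\xi)-F(u)$ on an $\varepsilon$-smoothed grid is $\tau\norm\xi$-subgaussian.
\end{lemma}
\begin{proof}
Let $v_t$ be an error at $u+t\xi$.
By \eqref{eq:semi}, the derivative of $t\mapsto F(u+t\xi)$ equals $-\xi^\top Qv_t$ wherever it exists.
The increment is therefore $-\int_0^1\xi^\top Qv_t\,dt$.
For each $t$ the integrand is $\tau\norm\xi$-subgaussian, by Theorem~\ref{thm:main} with $d=Q\xi$.
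Jensen's inequality gives the same for the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $x^\star$ be an optimal decision. Since $\hat f(x^\dagger)\le\hat f(x^\star)$,
\begin{equation}\label{eq:loss}
f^\dagger-f^\star\ \le\ d^\top v(x^\dagger)+\max_{x\in X}\big(-d^\top v(x)\big)\ \le\ 2\max_{x\in X}|d^\top v(x)| .
\end{equation}
Each $d^\top v(x)$ is $\sigma$-subgaussian.
As $x^\dagger$ does not depend on the grid, $d^\top v(x^\dagger)$ has mean zero.
Part (a) follows from the bound on an expected maximum and from a union bound.

For part (b), assume $\norm d=1$ and put $w=Q^{-1}d$, so that $\norm w\le\kappa$.
The targets $\hat y(x)$ lie in a ball of radius $R$ in a $q$-dimensional affine space.
Tile that space by cubes of side $2/\sqrt q$, whose vertices are at distance $1$ from their centres.
The cubes that meet the ball lie in a ball of radius $R+2$, of volume at most $((R+2)\sqrt{2\pi e/q})^q$.
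So there are at most $(3R+6)^q$ of them.

Take each of these cubes together with its translates by $w$ and $-w$.
Consider the increments of $F$ from the centre of each of the three cubes to its $2^q$ vertices, and from the centre of the original cube to the other two centres.
In total there are at most $4(6R+12)^q$ increments, each over a distance of at most $\kappa$.
By Lemma~\ref{lem:incr}, with probability at least $1-\eta$ they are all at most
\[
B=\kappa\tau\sqrt{2q\ln(6R+12)+2\ln(8/\eta)}
\]
in absolute value. Assume that this event occurs.

Consider any of these cubes, with centre $u_0$.
The function $G(\xi)=F(u_0+\xi)-F(u_0)-\frac12\xi^\top Q\xi$ is concave, and $G(0)=0$.
It is at least $-B-\frac12$ at the vertices, and hence on the whole cube.
Concavity also gives $G(\xi)\le-G(-\xi)\le B+\frac12$.
Thus $F$ differs from $F(u_0)$ by at most $B+1$ on the cube.
It follows that $|F(u\pm w)-F(u)|\le3B+2$ at every target $u=\hat y(x)$.
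Applying \eqref{eq:semi} with $\xi=\pm w$, we obtain
\[
|d^\top v(x)|\le3B+2+\kappa/2\le4B .
\]
Part (b) now follows from \eqref{eq:loss}.
\end{proof}

\subsection{Exact solution with subexponentially many calls}\label{sec:exact}
By Theorem~\ref{thm:main}, an optimal decision is unlikely to be far from optimal in the FRV.
If the leader's costs are perturbed as well, few decisions are that close.

\begin{theorem}[Exact solution]\label{thm:exact}
Let $X\subseteq\{0,1\}^{n_x}$ and $h(x)=h_0(x)+\beta^\top x$, where $h_0$ is fixed and $\beta_1,\dots,\beta_{n_x}$ are independent with densities at most $\varphi$.
Let the grid be $\varepsilon$-smoothed and independent of $\beta$.
Let $\sigma$ be as in \eqref{eq:sigma}, and let $0<\eta<1/2$. If
\[
K\ \ge\ \max\left\{4/\eta,\ \exp\big(33(\sigma\varphi n_x/\eta)^{2/3}\big)\right\},
\]
then Algorithm~\ref{alg:rf} returns an optimal solution of \eqref{eq:icb} with probability at least $1-2\eta$.
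\end{theorem}

The probability is over the instance, and the algorithm does not certify optimality.
For the proof, order all of $X$ as $x^1,\dots,x^N$ in the way the algorithm does, and let $\Delta_k=\hat f(x^k)-\hat f(x^1)$.

\begin{lemma}\label{lem:count}
Fix $T>0$. With probability at least $1-\eta$, we have $\ln k\le\Delta_k/T+4\varphi n_xT/\eta$ for all $k\le N$.
\end{lemma}
\begin{proof}
Let $W=\sum_ke^{-\Delta_k/T}$, and give $x^k$ the probability $e^{-\Delta_k/T}/W$.
These probabilities are at most $1/W$, so the entropy $\mathcal H$ of this distribution satisfies
\[
\mathcal H\ge\ln W\ge\ln k-\Delta_k/T\qquad\text{for every }k .
\]
By subadditivity, $\mathcal H$ is at most the sum of the entropies of the $n_x$ coordinates.
Fix all costs except $\beta_j$.
Either $x_j$ is constant on $X$, or the probability that $x_j=1$ is $1/(1+e^t)$, where $t=(\beta_j-\beta_j^0)/T$ and $\beta_j^0$ does not depend on $\beta_j$.
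In the latter case the entropy of $x_j$ is
\[
\ln(1+e^{-|t|})+\frac{|t|}{1+e^{|t|}}\le(1+|t|)e^{-|t|} .
\]
The right-hand side has integral $4$ over $\R$, and $t$ has density at most $\varphi T$.
Hence $\E\mathcal H\le4\varphi n_xT$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The ordering is independent of the grid.
By Theorem~\ref{thm:main}, with probability at least $1-\sum_k\eta/(2k^2)\ge1-\eta$,
\[
|d^\top v(x^k)|\le\sigma\sqrt{2\ln(4k^2/\eta)}\qquad\text{for all }k .
\]
Assume this event, and also the event of Lemma~\ref{lem:count} with $T=(\sigma^2\eta/(\varphi n_x))^{1/3}$.
Let $x^k$ be optimal for \eqref{eq:icb}. If $k\le4/\eta$, we are done.
Otherwise put $\ell=\ln k$, so that $\ln(4k^2/\eta)\le3\ell$.
Optimality of $x^k$ gives
\[
\Delta_k\le d^\top v(x^1)-d^\top v(x^k)\le2\sigma\sqrt{6\ell}\le5\sigma\sqrt\ell .
\]
By Lemma~\ref{lem:count} and the inequality of arithmetic and geometric means,
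\[
\ell\le\frac{5\sigma\sqrt\ell}T+\frac{4\varphi n_xT}\eta\le\frac\ell2+\frac{25\sigma^2}{2T^2}+\frac{4\varphi n_xT}\eta .
\]
With our choice of $T$, this says $\ell\le33(\sigma\varphi n_x/\eta)^{2/3}$. So $k\le K$.
\end{proof}

\section{Extensions and limits of the guarantees}

\subsection{Guarantees for when only the shift is random}
The packing argument needs room to vary the step sizes.
When they are all equal to $1$, a different argument still improves on the worst-case order $\sqrt n$.

\begin{theorem}[Unit step sizes]\label{thm:unit}
Let $\Lambda=\theta+\Z^n$ with $\theta$ uniform on $[0,1)^n$.
For every $\ell>0$, the error $v$ at a fixed target satisfies
\[
\Prob\left(|d^\top v|>6\norm d\,\kappa^{2/3}n^{1/6}\ell^{1/3}\right)\le2e^{-\ell} .
\]
Hence, for $0<\eta<1$, Algorithm~\ref{alg:rf} with $K=1$ satisfies $f^\dagger\le f^\star+12\norm d\,\kappa^{2/3}n^{1/6}(\ln(2N/\eta))^{1/3}$ with probability at least $1-\eta$.
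\end{theorem}

We control the minimizer through the fluctuations of the minimum under a shift.
This is a familiar device in the study of disordered systems; see, for example, \citet{DEHP}.
We also use the known phenomenon that symmetric random variables with heavy tails can have a nonsymmetric sum \citep{RS}; here three of them sum to a constant.

\begin{lemma}\label{lem:unit}
In the setting of Theorem~\ref{thm:unit}, with $\lambda_1=1$, the increment $D=F(u+\xi)-F(u)$ satisfies $\E e^{tD}\le\exp(7t^2\norm\xi_1)$ for all $t\in\R$.
\end{lemma}
\begin{proof}
Write $F(u)=F_0(U)$, where $F_0$ is the $\Z^n$-periodic function belonging to the unshifted grid and $U=u-\theta$ is uniform on $\R^n/\Z^n$.
By \eqref{eq:semi} and Lemma~\ref{lem:dither}, $F_0$ is $\frac12$-Lipschitz in each coordinate.
Changing one coordinate by $s$ therefore changes $F_0$ by at most $\min\{|s|,1\}/2$.

Put $m_j=2^j-1$.
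Independently for each $i$, and independently of $U$, draw $J\ge0$ with $\Prob(J=j)=2^{-j-1}$.
Let $(\zeta_i^1,\zeta_i^2,\zeta_i^3)$ be a uniformly random permutation of $\xi_i\cdot(-m_J,-m_J,m_{J+1})$.
Then $\zeta^1+\zeta^2+\zeta^3=\xi$.
For each $j\ge1$, the coefficient of $\xi_i$ in $\zeta_i^l$ takes each of the values $\pm m_j$ with probability $2^{-j}/3$, and otherwise it is zero.
So $\zeta_i^l$ is symmetric, and
\[
\E\min\{(\zeta_i^l)^2,1\}\le\frac23\sum_{j\ge1}2^{-j}\min\{4^j\xi_i^2,1\}\le3|\xi_i| .
\]

Moving from $U$ to $U+\xi$ in these three steps gives $D=D_1+D_2+D_3$.
Each $D_l$ has the law of $F_0(U+\zeta/2)-F_0(U-\zeta/2)$ with $\zeta=\zeta^1$.
Given $U$ and all $|\zeta_i|$, this is an odd function of the independent uniform signs of the $\zeta_i$, so it has mean zero.
Changing the $i$th sign changes it by at most $\min\{|\zeta_i|,1\}$.
The bounded differences inequality \citep{McD} states that a centred function of independent variables, which changes by at most $L_i$ in its $i$th argument, has moment generating function at most $\exp(t^2\sum_iL_i^2/8)$.
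Using $e^s\le1+2s$ on $[0,1]$, we get, for $|t|\le2$,
\[
\E e^{tD_l}\le\prod_i\E\exp\big(t^2\min\{\zeta_i^2,1\}/8\big)\le\exp\big(\tfrac34t^2\norm\xi_1\big).
\]
For $|t|\le2/3$, Jensen's inequality gives $\E e^{tD}\le\E e^{3tD_1}\le\exp(7t^2\norm\xi_1)$.
For $|t|>2/3$, the claim follows from $|D|\le\norm\xi_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Let $w=Q^{-1}d$ and $s>0$.
By Lemma~\ref{lem:unit}, each of the two differences $F(u)-F(u\pm sw)$ exceeds $\sqrt{28s\norm w_1\ell}$ with probability at most $e^{-\ell}$.
If neither does, \eqref{eq:semi} gives
\[
|d^\top v|\le\tfrac12s\,d^\top w+\sqrt{28\norm w_1\ell/s}.
\]
For $s=(\norm w_1\ell)^{1/3}(d^\top w)^{-2/3}$, the right-hand side is at most $6(\ell\norm w_1d^\top w)^{1/3}$.
Finally, $\norm w_1\le\sqrt n\,\kappa\norm d$ and $d^\top w\le\kappa\norm d^2$.
The bound on $f^\dagger$ follows from \eqref{eq:loss} and a union bound.
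\end{proof}

\subsection{Tightness}

\begin{proposition}\label{prop:tight}
Consider the standard $\varepsilon$-smoothed grid, and let $d=n^{-1/2}(1,\dots,1)$.
\begin{enumerate}
\item[(a)] For every $N\ge2$ there is an instance with $Q=I$ and $|X|=N$ in which every decision chosen independently of the grid has expected loss at least $c_0\sqrt{\ln N}$. Here $c_0>0$ is an absolute constant.
\item[(b)] Fix $\kappa>1$ and let $Q=I-(1-1/\kappa)dd^\top$.
As $n\to\infty$, the variable $d^\top v$ converges in distribution to a centred Gaussian with standard deviation at least $\kappa/6$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\omega^2=\E\delta_1^2/12\ge1/36$.

For (a), let $X$ consist of the $N$ unit vectors of $\R^N$, so that the $N$ targets can be chosen freely.
Choose a linear $h$ that makes $\hat f$ constant.
Every decision chosen independently of the grid then has expected loss $\E\max_x(-d^\top v(x))$.
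Draw the targets independently and uniformly from $[0,M]^n$.
Given the grid, the $N$ errors converge in distribution, as $M\to\infty$, to independent uniform points of $\prod_i[-\delta_i/2,\delta_i/2]$.
Letting $n\to\infty$ next, the variables $d^\top v(x)$ converge jointly to independent Gaussians of variance $\omega^2$, with bounded second moments.
The expected maximum of $N\ge2$ independent standard Gaussians is at least a constant times $\sqrt{\ln N}$.
So the claim holds on average over the targets for large $n$ and $M$, and hence for some choice of targets.

For (b), take the target $0$, and let $P_i(t)$ be the point of $\theta_i+\delta_i\Z$ nearest to $t$.
We have
\[
v^\top Qv=\min_{s\in\R}\left\{\norm{v-sd}^2+\frac{s^2}{\kappa-1}\right\},
\]
with the minimum at $s=(1-1/\kappa)d^\top v$.
Let $s^\star$ be this value for the optimal $v$. Minimizing over $v$ for fixed $s^\star$ shows that $v_i=P_i(s^\star/\sqrt n)$.
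Therefore $d^\top v=G_n+M_n(s^\star)$, where
\[
G_n=\frac1{\sqrt n}\sum_iP_i(0),\qquad M_n(s)=\frac1{\sqrt n}\sum_i\big(P_i(s/\sqrt n)-P_i(0)\big).
\]
Given $\delta_i$, the difference $P_i(t)-P_i(0)$ has mean $t$ and is supported on two adjacent multiples of $\delta_i$, so its variance is at most $|t|$.
Hence $M_n(s)$ has mean $s$ and variance at most $|s|/\sqrt n$.
As $M_n$ is nondecreasing, $M_n(s)-s\to0$ in probability, uniformly on bounded intervals.
By Theorem~\ref{thm:main}, $s^\star$ is bounded in probability.
Thus $d^\top v/\kappa=G_n+M_n(s^\star)-s^\star$ has the same limit as $G_n$, which is a centred Gaussian with variance $\omega^2$.
\end{proof}

\begin{remark}
In part (b) we have $\kb\to1$, so \eqref{eq:sigma} gives $\sigma\to28\kappa/\sqrt\varepsilon$.
For fixed $\varepsilon$, the first expression in \eqref{eq:sigma} is therefore of the right order on this family.
We do not know whether the factor $\sqrt{\kb}$ is needed in general, or whether the factor $\varepsilon^{-1/2}$ can be removed.
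Our results also make no claim about followers with linear inequality constraints, whose errors need not be centred.
\end{remark}

\end{document}
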